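# A Sampling Theorem for Linear Multi-Rate Models of Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributed algorithms consist of a linear plant closed by computation and communication loops. We ask how often each loop must be sampled to keep the convergence rate, and what must be known about the algorithm to guarantee this. For linear time-invariant algorithms, it is enough to know their behavior on *quadratic* problems. No Lyapunov function is assumed.

First, suppose an algorithm has linear rate below $\rho$ on all quadratics with given curvature bounds. Adding scalar filters at each agent gives rate $\sqrt{2\rho/(1+\rho)}\le\rho^{1/4}$ on all smooth convex problems with those bounds, with no extra gradients or messages. No general result can beat $2\rho/(1+\rho)$.

Second, suppose the computation loops have a gain margin of two and the sampled communication loops tolerate gain reduction. Then each loop can be sampled at random times, at its own cutoff frequency, at the cost of an absolute constant factor in the exponent. Unbiased noise of variance $B$ relative to the transmitted increment multiplies the required sampling rate by $1+B$. The result extends to continuous-time flows, including accelerated ones. All rates are asymptotic: the prefactors depend on the algorithm, but not on the losses or the dimension.

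## 1. Introduction

Zhang, Hong, Dhople and Elia (2022) model a distributed algorithm as one continuous-time system with a consensus loop and a computation loop. Different sampling rates for the loops give decentralized or federated algorithms. Noise in the loops represents stochastic gradients, compression and partial participation. The appeal of this view is that a system could be designed once, with its many implementations following automatically.

Their theorem treats smooth non-convex losses, and it starts from a descent inequality for the already discretized deterministic system. We study linearly convergent systems, and ask for an implementation theorem that needs no such inequality and preserves the speed of the design.

### 1.1. Design Considerations and Challenges

Such a theorem must meet three requirements.

**Preserving the Rate.** The heavy-ball flow $\ddot x+2\sqrt\mu\,\dot x+\nabla f(x)=0$ has time constant $1/\sqrt\mu$. On a quadratic of curvature $L$, its Euler discretization is stable only for steps below $2\sqrt\mu/L$. This costs order $L/\mu$ samples per time constant, although order $\sqrt{L/\mu}$ is attainable.

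**Checkable Hypotheses.** Convergence on quadratics is an eigenvalue question, but it does not imply convergence on convex problems. Polyak's heavy-ball method is optimal on quadratics and can cycle on other strongly convex functions (Polyak, 1964; Lessard et al., 2016).

**Locality.** A modification should not add communication. A fast loop should not force the other loops to be sampled quickly.

The rate-preserving discretizations that we know treat particular flows, or start from a Lyapunov function of a prescribed form; see Appendix A. We therefore ask: can *every* linear system that works on quadratics be turned, by local changes, into an equally fast stochastic multi-rate algorithm for convex problems?

### 1.2. Contributions of this work

We answer this question for finite-dimensional linear time-invariant systems of any order, with any number of loops. The network need not be undirected.

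**1) From Quadratic to Convex Problems.** Local filters turn a rate below $\rho$ on quadratics into rate $\sqrt{2\rho/(1+\rho)}$ on smooth convex problems with the same curvature bounds (Theorem 1). For such algorithms, on any fixed network, quadratics are therefore the hardest problems up to a factor of four in the exponent (Corollary 2).

**2) A Sampling Theorem.** Each loop has a cutoff frequency $\omega_i$, determined from quadratics. Assume a gain margin of two in the computation loops, and stability under gain reduction in the sampled communication loops. Then sampling loop $i$ at random times with rate $(1+B_i)\omega_i$ preserves the exponent up to an absolute constant, where $B_i$ is the relative noise variance (Theorem 2 and Corollary 1). The constant does not depend on the number of agents, the graph or the order of the system.

**3) Worst-Case Optimality.** The exponent in Theorem 1 cannot be improved in general by more than a factor of two. For heavy-ball flows, the sampling law is optimal up to a constant among span methods (Proposition 1).

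The main idea is to *implement* a stability multiplier. Stability on all quadratics yields a multiplier for each loop. We place its two factors around the loop as filters, which makes the plant passive, and we close the loop with a passive sampler. Harnack's inequality limits the gain that the filters add, so the sampler remains explicit.

## 2. Preliminaries

The motivating problem is
$$
\min_{x\in\mathbb R^d}\ \sum_{i=1}^N f_i(x), \tag{1}
$$
where only agent $i$ can evaluate $\nabla f_i$.

**A 1 (Curvature bounds)** *Each $f_i$ is $\mu_i$-strongly convex and has $L_i$-Lipschitz gradient, with $0\le\mu_i<L_i$.*

We use the following standard fact (Nesterov, 2004, Theorem 2.1.5). If $h$ is convex and $\nabla h$ is $1/\delta$-Lipschitz, then
$$
h(q')\ge h(q)+\langle\nabla h(q),q'-q\rangle+\tfrac\delta2\|\nabla h(q')-\nabla h(q)\|^2. \tag{2}
$$

Kronecker products with $I_d$ are omitted. All proofs also hold with $\ell^2$ in place of $\mathbb R^d$. We write $\mathrm j=\sqrt{-1}$ and $\operatorname{He}X=(X+X^*)/2$. The matrix $\operatorname{diag}(a_i)$ multiplies every channel of loop $i$ by the scalar $a_i$. An *FIR filter* is a real polynomial in the delay $z^{-1}$. The symbol $\mathbb E_k$ denotes expectation given the history before tick $k$.

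The letters $c,c_1,c_2$ denote positive absolute constants. The letter $C$ denotes a constant that may depend on the linear system and on the parameters of its implementation. It never depends on $d$, on the losses or on the initial state.

## 3. System Description

### 3.1. Deterministic System

We consider a linear plant with $n$ loops:
$$
\xi_{k+1}=\mathsf A\xi_k+\sum_{i=1}^n\mathsf B_iu_{i,k},\qquad y_{i,k}=\mathsf C_i\xi_k,\qquad u_{i,k}=\nabla h_i(y_{i,k}). \tag{3}
$$
Loop $i$ has $n_i$ channels, each carrying a vector in $\mathbb R^d$, and a design gain $\ell_i>0$. Following Zhang et al. (2022), we distinguish two kinds of loops.

- **(LCFL).** A local computation feedback loop has $h_i=f_i-\frac{\mu_i}2\|\cdot\|^2$ and $\ell_i\ge L_i-\mu_i$. The known term $\mu_iy_i$ of the gradient belongs to the plant.
- **(GCFL).** A global consensus feedback loop is linear, with $h_i=\frac{\ell_i}2\|\cdot\|^2$. Evaluating $y_i$ requires communication.

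Communication may also be left inside the plant. It is then performed exactly, at every tick.

For example, gradient tracking can be written as
$$
\mathbf x^+=W\mathbf x-a\mathbf v,\qquad \mathbf v^+=W\mathbf v+\mathbf g-\mathbf z,\qquad \mathbf z^+=\mathbf g,
$$
where $W$ is doubly stochastic and $g_i=\mu_ix_i+u_i$. This is (3) with $N$ LCFLs and $y_i=x_i$. The quantity $\mathbf 1^T(\mathbf v-\mathbf z)$ is conserved for every input $u$. We fix such quantities by initialization and remove them from $\xi$.

We study convergence to an equilibrium $(\xi^\star,y^\star,u^\star)$ of (3). For an exact algorithm, this equilibrium encodes the solution of (1).

Let $\bar n=\sum_in_i$. A *quadratic instance* has $d=2\bar n$ and $u_i=H_iy_i$, where the $H_i$ are real symmetric matrices with $0\preceq H_i\preceq\ell_iI$. They need not commute.

**PD 1 (Rate on Quadratics)** *There is $\rho\in(0,1)$ such that, for every quadratic instance, the closed loop has spectral radius less than $\rho$.*

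For a GCFL, PD1 includes gains below the actual gain $\ell_i$. This is a real restriction on which communication steps can be sampled. Section 5.3 shows that proportional-integral consensus meets it.

Let $G(z)=-\mathsf C(zI-\mathsf A)^{-1}\mathsf B$. For a set $J$ of loops, let $G_J^H(z)$ be the transfer matrix from $u_J$ to $-y_J$ when the other loops are closed by a quadratic instance $H$.

**PD 2 (Cutoff Frequencies)** *There are $\omega_i\in[1-\rho,4]$ with the following property. For $\theta\in[-\pi,\pi]$, put $J=J(\theta)=\{i:|\theta|\ge\omega_i\}$ and $\Omega_J=\operatorname{diag}(\sqrt{\ell_i/\omega_i})_{i\in J}$. Whenever $J\neq\emptyset$, every quadratic instance satisfies*
$$
\big\|\Omega_J\,G_J^H(\rho e^{\mathrm j\theta})\,\Omega_J\big\|<\frac1{4|\theta|}. \tag{4}
$$

For a single loop, (4) says that above the frequency $\omega$, the loop gain $\ell|G|$ is below $\omega/(4|\theta|)$. The choice $\omega_i=4$ for all $i$ is always valid.

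**Local Filters.** We never change the plant. We attach to loop $i$ two scalar FIR filters $F_i,E_i$ with $F_i(1)=E_i(1)=1$, and set
$$
u_i=E_iv_i,\qquad r_i=F_i\,(y_i-u_i/\ell_i). \tag{5}
$$
Here $v_i$ is a new input and $r_i$ is a new output. Put $m_i=F_i(\infty)E_i(\infty)$ and $\kappa_i=m_i/\ell_i$. Then
$$
r_{i,k}=r^0_{i,k}-\kappa_iv_{i,k},
$$
where $r^0_{i,k}$ is determined by the state before tick $k$. Our filters will have $m_i>0$.

**Single-Rate Units.** If every loop is evaluated at every tick, we produce $v_i$ as follows. We drop the loop index and put $g_k=\nabla h(q_k)$ and $x_k=q_k-g_k/\ell$, where
$$
\begin{aligned}
m\ge1:&\quad \gamma=1-\tfrac1m,&& q_k=\gamma x_{k-1}+(1-\gamma)r_k^0,&& v_k=g_k;\\
m<1:&\quad \gamma=1-m,&& q_k=r_k^0+\gamma g_{k-1}/\ell,&& v_k=(g_k-\gamma g_{k-1})/m.
\end{aligned} \tag{6}
$$
Both units are explicit and use one gradient per tick.

### 3.2. System Stochasticity

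In the multi-rate implementation, loop $i$ holds a value $g_{i,k}$. When the loop is sampled, it evaluates an increment $\Delta_{i,k}$, which is a function of the current state, and receives a noisy version $\mathcal Q_{i,k}$.

**PS 1 (Random Sampling and Unbiased Noise)** *Given the past, loop $i$ is sampled with probability $p_i>0$. Given the past and that it is sampled, $\mathcal Q_{i,k}$ has mean $\Delta_{i,k}$ and variance at most $B_i\|\Delta_{i,k}\|^2+\sigma_i^2$.*

No independence between loops is required. Put $\tilde\Delta_{i,k}=\mathcal Q_{i,k}/p_i$ if the loop is sampled, and $\tilde\Delta_{i,k}=0$ otherwise. With the *effective rate* $\nu_i=p_i/(1+B_i)$, we have
$$
\mathbb E_k\tilde\Delta_{i,k}=\Delta_{i,k},\qquad \mathbb E_k\|\tilde\Delta_{i,k}\|^2\le\|\Delta_{i,k}\|^2/\nu_i+\sigma_i^2/p_i. \tag{7}
$$

**The Sampler.** Fix a target exponent $\beta>0$ and let $R=1+\beta$. Dropping the loop index, put $\varepsilon=\min\{\nu,\omega\}/8$ and choose the parameters in Table 1.

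| Loop | $\delta$ | $\eta$ | $T$ | $\hat h$ |
|---|---|---|---|---|
| LCFL | $1/\ell$ | $\max\{\delta,\kappa/\varepsilon\}$ | $(\eta/\delta-1)/(R\varepsilon)$ | $h$ |
| GCFL | $\kappa/\varepsilon$ | $\kappa/\varepsilon$ | $0$ | $\lVert\cdot\rVert^2/(2\delta)$ |

Table 1: Parameters of the sampler.

The sampler has two states, $g$ and $o$:
$$
\begin{aligned}
\bar r_k&=r_k^0-\kappa g_k,& q_k&=\frac{To_k+\bar r_k+\delta g_k}{1+T},& \Delta_k&=\nabla\hat h(q_k)-g_k,\\
v_k&=g_k+\tilde\Delta_k,& g_{k+1}&=g_k+\varepsilon\tilde\Delta_k,& o_{k+1}&=q_k-\delta\varepsilon\tilde\Delta_k.
\end{aligned} \tag{8}
$$
The increment is needed only at sampling instants, and $y$ influences $u$ only through these samples. In a GCFL, the scalar filter $F$ commutes with linear combinations. Each agent can therefore filter its own contribution to $y$ and transmit it only when the loop is sampled.

Both (6) and (8) preserve every equilibrium of (3). At the equilibrium, $v=g=u^\star$ and $r=y^\star-u^\star/\ell$. The query point is $q^\star=y^\star$, except for a GCFL in (8), where $q^\star=\delta u^\star$. In (8), $o^\star=q^\star$. We write $e_0$ for the squared distance of the whole initial state, including filter memories, from its equilibrium value.

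## 4. Convergence Analysis

We first show that local filters make the plant passive. Let $\tilde G=G+\operatorname{diag}(1/\ell_i)$.

**Lemma 1** *Suppose PD1 and PD2 hold, and put $\alpha=1-\rho$. There are FIR filters with $F_i(1)=E_i(1)=1$, and weights $\lambda_i>0$, such that $K=\operatorname{diag}(\lambda_iF_i)\,\tilde G\,\operatorname{diag}(E_i)$ has the following properties.*

**(A)** *$\operatorname{He}K(z)\succ0$ for $|z|\ge\rho$, and*
$$
\frac{1-\rho}{1+\rho}\le m_i\le\frac{1+\rho}{1-\rho}.
$$

**(B)** *$m_i\le c_1\omega_i^2/\alpha$. Moreover, for $z=|z|e^{\mathrm j\theta}$ with $1-\alpha/2\le|z|\le1$ and $|\theta|\le\pi$,*
$$
\operatorname{He}K(z)\succeq c_2\operatorname{diag}\Big(\frac{\alpha\lambda_i\kappa_i}{(\omega_i+|\theta|)^2}\Big). \tag{9}
$$

Part (A) gives the single-rate result. It needs no cutoffs, since we may take $\omega_i=4$.

**Theorem 1** *Suppose A1 and PD1 hold. With the filters of Lemma 1 and the units (6), every equilibrium of (3) satisfies*
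$$
\|\xi_k-\xi^\star\|^2\le C\Big(\frac{2\rho}{1+\rho}\Big)^ke_0 .
$$
*The same bound holds for the added states.*

We next show that the sampler is passive in expectation, up to a term that (9) can absorb. In *error coordinates*, every signal is measured from its equilibrium value, and $\hat h$ is replaced by $\hat h(q^\star+\cdot)-\hat h(q^\star)-\langle u^\star,\cdot\rangle$. Thus $\hat h\ge\hat h(0)=0$.

**Lemma 2** *Suppose A1 and PS1 hold, and that $\ell\ge2(L-\mu)$ if the loop is an LCFL. Let $\beta\le\varepsilon/8$ and $\beta T\le1$. In error coordinates, the energy*
$$
\mathcal E_k=T\hat h(o_k)+\frac{\eta-\kappa}{2\varepsilon R}\|g_k\|^2
$$
*is nonnegative and satisfies*
$$
\mathbb E_k\langle v_k,r_k\rangle+\frac{3\beta\kappa}{2\varepsilon^2}\|g_k\|^2\ \ge\ R\,\mathbb E_k\mathcal E_{k+1}-\mathcal E_k-\frac{2\eta\varepsilon\sigma^2}p. \tag{10}
$$

**Theorem 2** *Suppose A1, PD1, PD2 and PS1 hold, with $\ell_i\ge2(L_i-\mu_i)$ in every LCFL. Use the filters of Lemma 1 and the samplers (8) with*
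$$
\beta=c\,(1-\rho)\,\min_i\min\Big\{1,\frac{\nu_i^2}{\omega_i^2}\Big\}, \tag{11}
$$
*where $c$ is a sufficiently small absolute constant. Then every equilibrium of (3) satisfies*
$$
\mathbb E\|\xi_k-\xi^\star\|^2\le C\Big((1+\beta)^{-k}e_0+\sum_i\sigma_i^2\Big).
$$

Now consider a continuous-time plant $\dot\xi=\mathsf A\xi+\sum_i\mathsf B_iu_i$ with the same loops. It can be slowed down before it is sampled, which turns the square in (11) into a first power.

**Corollary 1 (Sampling theorem for flows)** *Suppose A1 holds, with $\ell_i\ge2(L_i-\mu_i)$ in every LCFL. Suppose there are $\alpha>0$ and $\omega_i\ge\alpha$ such that, for every quadratic instance:*

*(i) all closed-loop eigenvalues have real part less than $-\alpha$;*

*(ii) $\|\Omega_JG_J^H(-\alpha+\mathrm j\varpi)\Omega_J\|\le1/(8|\varpi|)$ for every real $\varpi$ such that $J=\{i:|\varpi|\ge\omega_i\}$ is nonempty.*

*Choose any $\nu_i>0$ and put $\vartheta=\min\{1,\min_i\nu_i/\omega_i\}$. Slow the plant by the factor $\vartheta$ and integrate it with a sufficiently small Euler step $\tau$. Apply the filters and samplers of Theorem 2, under PS1 with $p_i=\tau(1+B_i)\nu_i$. Then loop $i$ is sampled $(1+B_i)\nu_i$ times per unit time on average, and at times $t=k\tau$,*
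$$
\mathbb E\|\xi(t)-\xi^\star\|^2\le C\Big(e^{-c\vartheta\alpha t}e_0+\sum_i\sigma_i^2\Big).
$$

The step $\tau$ affects only the cost of the linear updates. These are local when all communication is placed in GCFLs.

**Proposition 1** **(A)** *For any $\rho\in(0,1)$, no deterministic modification using one gradient per loop and tick can, for all systems satisfying PD1, replace the factor $2\rho/(1+\rho)$ in Theorem 1 by a number smaller than its square.*

**(B)** *For $L\ge4\mu>0$, the heavy-ball flow satisfies the hypotheses of Corollary 1 with $\alpha=\sqrt\mu/2$ and $\omega=4\sqrt L$. For every $B$ and $\nu$, there are a loss on $\ell^2$ and a noise satisfying PS1 with $\sigma=0$ that have the following property. Every implementation that starts at zero, samples at rate $(1+B)\nu$ and stays in the span of the gradients it receives satisfies*
$$
\mathbb E\|x(t)-x^\star\|^2\ge e^{-64(\nu/\omega)\alpha t}\|x^\star\|^2>0 .
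$$

The proofs are in Appendix B. We add two comments.

1) The implementation keeps the plant, the equilibria and the order of the exponent. It does not approximate the trajectory of the original system.

2) The exponents are explicit, but we give no bound on $C$. In particular, we make no optimality claim for the transient or for the error floor caused by additive noise.

## 5. Applications of the Framework

### 5.1. Mapping Features to the Samplers

- **Partial participation and dropped samples** are described by $p_i$.
- **Unbiased compression of the increment** is described by $B_i$.
- **Stochastic gradients of bounded variance, and added Gaussian noise,** are described by $\sigma_i$.

These features can be combined in any loop. The first two affect the exponent only through $\nu_i$. The third does not affect it. Biased operations such as clipping are not covered.

### 5.2. Algorithm Classification

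Fix a network, the curvature bounds and a budget of messages per iteration. Consider the algorithms of the form (3) for problem (1) that respect this budget. We require one LCFL per agent, with $\ell_i=L_i-\mu_i$, and place all communication in the plant. Local memory may be any finite size.

Let $\rho_{\rm quad}$ be the infimum of the numbers $\rho$ for which one of these algorithms satisfies PD1. Let $\rho_{\rm cvx}$ be the infimum of the numbers $\varrho$ for which one of them satisfies $\|\xi_k-\xi^\star\|\le C\varrho^k\|\xi_0-\xi^\star\|$ for all losses obeying A1.

**Corollary 2** *If $\rho_{\rm quad}<1$, then*
$$
\rho_{\rm quad}\le\rho_{\rm cvx}\le\sqrt{\frac{2\rho_{\rm quad}}{1+\rho_{\rm quad}}}\le\rho_{\rm quad}^{1/4}.
$$

*Proof.* Quadratics obey A1, which gives the first inequality. The system in Theorem 1 again has the form (3), with query points $q_i$, and it sends the same number of messages over the same links. This gives the second inequality. The third follows from $1+\rho\ge2\sqrt\rho$. ∎

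### 5.3. Algorithm Design: A Case Study

Let all losses be $\mu$-strongly convex and $L$-smooth, with $\mu>0$. Let $UU^T$ be the Laplacian of a connected undirected graph, where $U\in\mathbb R^{N\times(N-1)}$ and $\chi^{-1}I\preceq U^TU\preceq I$. Consider a proportional-integral flow of the type studied by Wang and Elia (2011):
$$
\dot{\mathbf x}=-\nabla f(\mathbf x)-aUU^T\mathbf x-U\boldsymbol\zeta,\qquad \dot{\boldsymbol\zeta}=a^2U^T\mathbf x,\qquad a=3\sqrt{\chi L\mu}. \tag{12}
$$
Here $\nabla f(\mathbf x)$ stacks the local gradients.

**Corollary 3** *Let $\chi\le L/\mu$, and assume PS1 without additive noise. Let $B_\ell$ and $B_g$ be the relative variances in the computation and consensus loops. As $\epsilon\to0$, the sampled implementation of (12) reaches mean-square error $\epsilon$ with an expected*
$$
O\Big((1+B_\ell)\frac L\mu\log\frac1\epsilon\Big)\ \text{gradients per agent and}\quad O\Big((1+B_g)\sqrt{\frac{\chi L}\mu}\log\frac1\epsilon\Big)\ \text{communication rounds.}
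$$

Without noise, these are the known counts of decentralized ProxSkip (Mishchenko et al., 2022). Here they follow from a short transfer-function calculation for a classical flow (Appendix C). The saving in communication comes from the gap between the two cutoff frequencies.

## 6. Conclusion

For linear time-invariant systems, the rate and the cutoff frequencies on quadratics are enough to construct a stochastic multi-rate algorithm for smooth convex problems. Under the gain conditions stated above, the construction is local and preserves the exponent up to an absolute constant. Periodic sampling at different rates, general non-convex losses and explicit prefactors remain outside our results.

## A. Additional Discussions

### A.1. Related Works in Dynamic Systems

Zhang et al. (2023) derive sufficient sampling intervals for the double-loop model from an energy inequality. Ushiyama et al. (2023) transfer given Lyapunov arguments from flows to algorithms. Boyd et al. (2024) discretize passive circuits with computer-assisted proofs. The closest result to Corollary 1 is that of Even et al. (2021), who preserve acceleration by running Nesterov-type dynamics on Poisson clocks. Zhang and Jaillet (2025) allow a different deterministic period for each block of a particular primal-dual method. In contrast, our plant is arbitrary, and our hypotheses on it concern only quadratics.

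Goujaud et al. (2023) show that retuning the heavy-ball method does not accelerate it on smooth strongly convex functions. Pasechnyuk-Vilensky and Takáč (2026) study a wider family of its discretizations. Multiplier methods analyze a given algorithm or search for a new one (Lessard et al., 2016; Miller et al., 2026). Stochastic performance estimation computes the finite-horizon worst case of a given method (Rubbens et al., 2025; Hu and Ouyang, 2026). We know of no earlier result guaranteeing a local, rate-preserving repair for every system satisfying PD1.

### A.2. Origins of the Tools

The multipliers in Lemma 1 are the $(D,G)$-scalings of Fan et al. (1991). Their necessity for sufficiently rich self-adjoint uncertainty is a known phenomenon (Meinsma et al., 2000), and we prove the version we need. Factoring a multiplier for the purpose of analysis goes back at least to Zames and Falb (1968).

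The inequalities behind (6) are the weighted off-by-one constraint of Lessard et al. (2016), also used by Van Scoy et al. (2018), and its convex conjugate. The sampler combines the averaged query points of Lan and Zhou (2018) with the control variates of Defazio (2016) and Mishchenko et al. (2019; 2022).

Our contribution is to implement the factors as filters, to prove the uniform estimates in Lemma 1, and to match the samplers to them.

## B. Proofs for Section 4

### B.1. Proof of Lemma 1

Taking all $H_i=0$ in PD1 shows that $\mathsf A$ has spectral radius less than $\rho$. Hence $\tilde G$ is analytic on the closed unit disk in the variable $w=\rho/z$. The points $z=\infty$, $z=1$ and $z=\rho e^{\mathrm j\theta}$ correspond to $w=0$, $w=\rho$ and $w=e^{-\mathrm j\theta}$.

Put $Z_i(w)=1/(1+\omega_i-w)$. On the unit circle,
$$
\frac{\operatorname{Re}Z_i}{|Z_i|}\ge\frac{\omega_i}{\omega_i+|\theta|}. \tag{13}
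$$

**Step 1: One frequency.** Fix $\theta$ and write $J=J(\theta)$. We claim that there is $P=\operatorname{diag}(P_i)$ such that
$$
\operatorname{Re}P_i>0,\qquad P_i/Z_i>0\ \ (i\in J),\qquad \operatorname{He}(P\tilde G)\succ\operatorname{diag}\Big(\mathbf 1_{i\in J}\frac{\operatorname{Re}P_i}{2\ell_i}\Big). \tag{14}
$$

Let $\delta_i'=1/(2\ell_i)$ for $i\in J$, and $\delta_i'=1/\ell_i$ otherwise. Put $G'=G+\operatorname{diag}(\delta_i')$. The last condition in (14) is $\operatorname{He}(PG')\succ0$.

Suppose the claim fails. The matrices $\operatorname{He}(PG')$, with $\operatorname{Re}P_i\ge0$ for $i\notin J$ and $P_i/Z_i\ge0$ for $i\in J$, form a convex cone. This cone contains no positive definite matrix, since a small perturbation would otherwise give (14). By separation, there is a nonzero $X\succeq0$ with $\operatorname{Re}\operatorname{tr}(PG'X)\le0$ for all such $P$.

Write $X=uu^*$ with $u\in\mathbb C^{\bar n\times\bar n}$, and put $y=-Gu$. Let $u_i,y_i$ be the row blocks, and let $\langle u_i,y_i\rangle=\operatorname{tr}(u_i^*y_i)$. Varying one $P_i$ at a time gives
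$$
\operatorname{Re}\big[P_i\big(\delta_i'\|u_i\|^2-\langle u_i,y_i\rangle\big)\big]\le0 .
$$

For $i\notin J$, this forces $\langle u_i,y_i\rangle$ to be real and at least $\|u_i\|^2/\ell_i$. Define
$$
H_i=\frac{u_i\langle u_i,\cdot\rangle}{\langle u_i,y_i\rangle},
$$
or $H_i=0$ if $u_i=0$. Then $H_i$ is Hermitian, $0\preceq H_i\preceq\ell_iI$ and $H_iy_i=u_i$.

Identifying $\mathbb C^{\bar n}$ with $\mathbb R^{2\bar n}$ turns these operators into a quadratic instance. The complexification of the resulting real system is unitarily equivalent to the direct sum of the complex system and its conjugate. Hence PD1 and PD2 apply to the complex system as well. In particular, $y_J=-G_J^Hu_J$.

For $i\in J$, (13) and the Cauchy–Schwarz inequality give $\|u_i\|\le4\ell_i(|\theta|/\omega_i)\|y_i\|$. Therefore
$$
\|\Omega_J^{-1}u_J\|\le4|\theta|\,\|\Omega_Jy_J\|.
$$
Together with (4), this forces $u_J=0$.

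Now $\xi=(zI-\mathsf A)^{-1}\mathsf Bu$ satisfies the closed-loop eigenvector equation at $z$, with $H_i=0$ on $J$. Since $|z|=\rho$, PD1 gives $\xi=0$. Thus $y=0$ and $u=0$, which is a contradiction.

**Step 2: Factorization.** Near a frequency $\theta_0$, we have $J(\theta)\subseteq J(\theta_0)$. Extend a solution at $\theta_0$ by keeping $P_i/Z_i$ constant for $i\in J(\theta_0)$, and $P_i$ constant otherwise. By continuity, (14) holds in a neighborhood of $\theta_0$.

The conditions (14) are convex in $P$. A smooth partition of unity therefore gives a smooth solution on the whole circle. Averaging $P(\theta)$ with $\overline{P(-\theta)}$ makes it conjugate symmetric.

The principal logarithm of $P_i$ is smooth. Its Fourier series $\sum_la_{i,l}w^l$ has real, absolutely summable coefficients. Define
$$
P_i^+=\exp\sum_{l\ge0}a_{i,l}w^l,\qquad P_i^-=\exp\sum_{l\ge1}a_{i,-l}w^l.
$$
These functions are analytic in the disk, continuous and nonzero on its closure, and positive on the real axis. On the circle, $P_i=P_i^+\overline{P_i^-}$. Put
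$$
M_i=P_i^+/P_i^-,\qquad K_0=\operatorname{diag}(P_i^+)\,\tilde G\,\operatorname{diag}(1/P_i^-).
$$
On the circle, $M_i=P_i/|P_i^-|^2$. A congruence applied to (14) gives
$$
\operatorname{Re}M_i>0,\qquad \operatorname{He}K_0\succ\operatorname{diag}\Big(\mathbf 1_{|\theta|\ge\omega_i}\frac{\operatorname{Re}M_i}{2\ell_i}\Big)\qquad(|w|=1). \tag{15}
$$
By harmonicity, $\operatorname{Re}M_i>0$ and $\operatorname{He}K_0\succ0$ throughout the disk. Since $G$ vanishes at $w=0$, we also have $K_0(0)=\operatorname{diag}(M_i(0)/\ell_i)$.

For $0\le w_1\le w_2<1$, Harnack's inequality gives
$$
\Big(\frac{M_i(w_1)}{M_i(w_2)}\Big)^{\pm1}\le\frac{1+w_2}{1-w_2}\cdot\frac{1-w_1}{1+w_1}. \tag{16}
$$

**Step 3: Gain of the filters.** Fix a loop with $\omega<1/2$ and drop its index. Let $Y=M/Z$, and let $\varphi=\operatorname{Im}\log Y$ on the circle. Both $M$ and $Z$ have positive real part, so $|\varphi|<\pi$. The function $\varphi$ is odd, and by (14) it vanishes outside the arc $|\theta|\le\omega$. The Schwarz integral formula gives
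$$
\log Y(w)-\log Y(0)=\frac{\mathrm j}\pi\int_{-\omega}^{\omega}\varphi(\theta)\frac{w}{e^{-\mathrm j\theta}-w}\,d\theta .
$$
The right side has modulus at most $4$ when $w$ is at distance at least $\omega/2$ from the arc. This applies at $w=1-\omega$. By continuity, it also applies on the boundary band $2\omega\le|\theta|\le4\omega$.

Now $Y(0)=(1+\omega)M(0)$ and $Y(1-\omega)=2\omega M(1-\omega)$. Using (16) and $\omega\ge\alpha$, we obtain
$$
M(0)\le2e^4\omega\,M(1-\omega)\le4e^4\,\frac{\omega^2}\alpha\,M(\rho). \tag{17}
$$
On the band, $Y$ is positive and $\operatorname{Re}Z\ge\omega/(5\omega)^2$. Hence
$$
\operatorname{Re}M\ge\frac{e^{-4}M(0)}{25\,\omega}\qquad(2\omega\le|\theta|\le4\omega). \tag{18}
$$
If $\omega\ge1/2$, then (16) directly gives $M(0)/M(\rho)\le2/\alpha\le8\omega^2/\alpha$.

**Step 4: Dissipation.** Let $w=|w|e^{-\mathrm j\theta}$ correspond to a point with $1-\alpha/2\le|z|\le1$. Then $\alpha/2\le1-|w|\le\alpha$.

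Write $\operatorname{He}K_0(w)$ as the Poisson integral of its boundary values, and use (15). On the band of a loop with $\omega_i<1/2$, the Poisson kernel is at least
$$
\frac{\alpha}{50(\omega_i+|\theta|)^2}.
$$
The band has length $4\omega_i$. By (18), we obtain a nonnegative diagonal lower bound on $\operatorname{He}K_0(w)$ whose entry for each such loop is at least
$$
c\,\frac{\alpha M_i(0)}{\ell_i(\omega_i+|\theta|)^2}. \tag{19}
$$

Harnack's inequality, applied to each quadratic form of $\operatorname{He}K_0$, also gives $\operatorname{He}K_0(w)\succeq(\alpha/4)K_0(0)$. This is a second diagonal lower bound, and its entries are at least of the order (19) when $\omega_i\ge1/2$. Averaging the two bounds gives (19) for all loops simultaneously.

**Step 5: Finite filters.** Approximate $P_i^+$ and $1/P_i^-$ uniformly on the closed disk by real polynomials $F_i^0$ and $E_i^0$. Redefine $M_i=F_i^0E_i^0$ and $K_0=\operatorname{diag}(F_i^0)\tilde G\operatorname{diag}(E_i^0)$.

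For close enough approximations, $\operatorname{Re}M_i>0$ and $\operatorname{He}K_0\succ0$ still hold on the closed disk, so (16) remains valid. The bounds on $M_i(0)/M_i(\rho)$, and the bound (19), persist by compactness, with the constants changed by at most a factor of two. Finally, set
$$
F_i(z)=\frac{F_i^0(\rho/z)}{F_i^0(\rho)},\qquad E_i(z)=\frac{E_i^0(\rho/z)}{E_i^0(\rho)},\qquad \lambda_i=\frac{F_i^0(\rho)}{E_i^0(\rho)}.
$$
Then $m_i=M_i(0)/M_i(\rho)$, and $K$ is the congruence of $K_0$ by $\operatorname{diag}(1/E_i^0(\rho))$. This congruence maps $M_i(0)/\ell_i$ to $\lambda_i\kappa_i$.

Part (A) follows from the positivity of $\operatorname{He}K_0$ and from (16) with $w_1=0$ and $w_2=\rho$. Part (B) follows from Steps 3 and 4. ∎

### B.2. Closing the Loops

Both theorems use the following passivity argument. We work in error coordinates.

**Lemma 3** *Assume PD1 and let $1<R<\rho^{-2}$. Let $s_i$ be the output of a proper real rational scalar filter $\Phi_i$, driven by $v_i$, whose poles lie in $|z|<R^{-1/2}$. Suppose that*
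$$
\operatorname{He}K(z)\succ\operatorname{diag}(\lambda_i|\Phi_i(z)|^2)\qquad(|z|=R^{-1/2}). \tag{20}
$$
*Suppose that nonnegative energies $\mathcal E_{i,k}$ and constants $b_i\ge0$ satisfy*
$$
\mathbb E\langle v_{i,k},r_{i,k}\rangle+\mathbb E\|s_{i,k}\|^2\ge R\,\mathbb E\mathcal E_{i,k+1}-\mathbb E\mathcal E_{i,k}-b_i. \tag{21}
$$
*If the initial energies and the squared initial states are at most $Ce_0$, then*
$$
\mathbb E\|\xi_k\|^2+\mathbb E\|v_k\|^2\le C\Big(R^{-k}e_0+\sum_ib_i\Big).
$$

*Proof.* Write $\langle a,b\rangle_t=\sum_{k=0}^tR^k\langle a_k,b_k\rangle$, with associated norm $\|\cdot\|_t$. By (5),
$$
\operatorname{diag}(\lambda_i)\,r=-Kv+r^{\rm free},\qquad s_i=\Phi_iv_i+s_i^{\rm free},
$$
where $K$ and $\Phi_i$ act from zero initial state. All free modes lie inside $|z|=R^{-1/2}$. The free responses therefore have squared norm at most $Ce_0$, uniformly in $t$.

Apply Parseval's identity to $v$ truncated after time $t$. By causality and the strictness of (20), there is $\epsilon_0>0$, independent of $t$, such that
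$$
\langle v,Kv\rangle_t\ge(1+\epsilon_0)\sum_i\lambda_i\|\Phi_iv_i\|_t^2+2\epsilon_0\|v\|_t^2 .
$$
Young's inequality then gives, on every sample path,
$$
\sum_i\lambda_i\big(\langle v_i,r_i\rangle_t+\|s_i\|_t^2\big)\le Ce_0-\epsilon_0\|v\|_t^2 .
$$
Multiply (21) by $\lambda_iR^k$ and sum over $i$ and $k\le t$. The energies telescope, so
$$
\mathbb E\|v\|_t^2\le C\Big(e_0+R^t\sum_ib_i\Big).
$$
This bounds $v_t$. The impulse response $(\mathsf h_l)$ from $v$ to $\xi$ satisfies $\sum_lR^l\|\mathsf h_l\|^2<\infty$. By the Cauchy–Schwarz inequality, $R^t\|\xi_t\|^2\le C(e_0+\|v\|_t^2)$, which completes the proof. ∎

### B.3. Proof of Theorem 1

Let $R=(1+\rho)/(2\rho)$, so that $1<R<\rho^{-2}$. Fix a loop and center $h$ at its equilibrium, as in Section 4. By Lemma 1(A), both cases of (6) have $0\le\gamma\le1/R$. Define
$$
\phi_k=h(q_k)-\frac{\|g_k\|^2}{2\ell},\qquad \psi_k=\langle g_k,x_k\rangle-\phi_k .
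$$
Applying (2) between $q_k$ and $0$, in both orders, gives $\phi_k\ge0$ and $\psi_k\ge0$. Applying it between $q_k$ and $q_{k-1}$, in both orders, gives for $k\ge1$
$$
\langle g_k,x_k-x_{k-1}\rangle\ge\phi_k-\phi_{k-1},\qquad \langle g_k-g_{k-1},x_k\rangle\ge\psi_k-\psi_{k-1}.
$$

If $m\ge1$, then $(1-\gamma)\kappa=1/\ell$, and hence $x_k=\gamma x_{k-1}+(1-\gamma)r_k$. It follows that
$$
(1-\gamma)\langle v_k,r_k\rangle=\gamma\langle g_k,x_k-x_{k-1}\rangle+(1-\gamma)\langle g_k,x_k\rangle\ge\phi_k-\gamma\phi_{k-1}.
$$
If $m<1$, then $r_k=x_k$. It follows that
$$
(1-\gamma)\langle v_k,r_k\rangle=\gamma\langle g_k-g_{k-1},x_k\rangle+(1-\gamma)\langle g_k,x_k\rangle\ge\psi_k-\gamma\psi_{k-1}.
$$

Thus (21) holds for $k\ge1$ with $\Phi=0$ and $b=0$. The energy $\mathcal E_k$ is $\phi_{k-1}/(R(1-\gamma))$ in the first case and $\psi_{k-1}/(R(1-\gamma))$ in the second. Condition (20) is Lemma 1(A). By Lipschitz continuity, the energies and squared states at tick $1$ are at most $Ce_0$. Lemma 3, started at that tick, bounds $\xi_k$ and $v_k$.

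The FIR memories, and $r_k$ itself, are finite linear combinations of these signals and of the initial state. The remaining memory is $x_k$ or $g_k$. It is the output of a filter with pole $\gamma<R^{-1/2}$, driven by $r_k$ or $v_k$ respectively. All added states therefore obey the same bound. ∎

### B.4. Proof of Lemma 2

We drop $k$ and mark the next tick by a superscript $+$. Put
$$
\hat g=\nabla\hat h(q)=g+\Delta,\qquad D=\mathbb E_k\|\tilde\Delta\|^2 .
$$
In both rows of Table 1, $\nabla\hat h$ is $1/\delta$-Lipschitz, and
$$
RT\delta\varepsilon=\eta-\delta,\qquad \kappa\le\eta\varepsilon\le\eta .
$$
In particular, $\mathcal E\ge0$. Since $r=\bar r-\kappa\tilde\Delta$,
$$
\mathbb E_k\langle v,r\rangle=\langle\hat g,\bar r\rangle-\kappa\langle g,\Delta\rangle-\kappa D. \tag{22}
$$

By (2) between $q$ and $0$,
$$
\langle\hat g,q\rangle-\delta\|\hat g\|^2\ge\hat h(q)-\tfrac\delta2\|\hat g\|^2\ge0 .
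$$
As $\beta T\le1$, the quantity
$$
\Pi=\langle\hat g,q\rangle-\delta\|\hat g\|^2-\beta T\big(\hat h(q)-\tfrac\delta2\|\hat g\|^2\big)
$$
is nonnegative. By (8), $\bar r=T(q-o)+q-\delta g$. Convexity therefore gives
$$
\langle\hat g,\bar r\rangle\ge RT\hat h(q)-T\hat h(o)+\Pi-\tfrac12\beta T\delta\|\hat g\|^2+\delta\langle\hat g,\Delta\rangle. \tag{23}
$$

Smoothness and the updates of $o$ and $g$ give
$$
\hat h(q)\ge\mathbb E_k\hat h(o^+)+\delta\varepsilon\langle\hat g,\Delta\rangle-\tfrac12\delta\varepsilon^2D,
$$
$$
2\varepsilon\langle g,\Delta\rangle=\mathbb E_k\|g^+\|^2-\|g\|^2-\varepsilon^2D .
$$
Substitute (23) and these two relations into (22). The total coefficient of $-D$ is
$$
\kappa+\tfrac\varepsilon2(\eta-\delta)+\tfrac\varepsilon2(\eta-\kappa)\le2\eta\varepsilon .
$$
We obtain
$$
\mathbb E_k\langle v,r\rangle\ge R\,\mathbb E_k\mathcal E^+-\mathcal E+\Pi-\frac{\beta\eta}{2\varepsilon}\|g\|^2-\tfrac12\beta T\delta\|\hat g\|^2+\eta\|\Delta\|^2-2\eta\varepsilon D .
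$$

Now use $T\delta\le\eta/\varepsilon$, the inequality $\frac12\|\hat g\|^2\le\|g\|^2+\|\Delta\|^2$, and (7). Since $\beta/\varepsilon\le1/8$ and $2\varepsilon/\nu\le1/4$,
$$
\mathbb E_k\langle v,r\rangle\ge R\,\mathbb E_k\mathcal E^+-\mathcal E+\Pi-\frac{3\beta\eta}{2\varepsilon}\|g\|^2+\frac58\eta\|\Delta\|^2-\frac{2\eta\varepsilon\sigma^2}p. \tag{24}
$$

If $\eta=\kappa/\varepsilon$, this proves (10). Otherwise the loop is an LCFL with $\eta=\delta$ and $T=0$. Its gain margin gives $\langle\hat g,q\rangle\ge2\delta\|\hat g\|^2$, and hence
$$
\Pi\ge\eta\|\hat g\|^2\ge\frac{3\beta\eta}\varepsilon\|\hat g\|^2\ge\frac{3\beta\eta}{2\varepsilon}\|g\|^2-\frac38\eta\|\Delta\|^2 .
$$
Inserting this in (24) again proves (10). ∎

### B.5. Proof of Theorem 2

By (11), $\beta\le64c\,\alpha\varepsilon_i^2/\omega_i^2$ for every $i$, where $\alpha=1-\rho$. Since $\alpha\le\omega_i$ and $\varepsilon_i\le\omega_i$, a small $c$ ensures $\beta\le\alpha$ and $\beta\le\varepsilon_i/8$. By Table 1 and Lemma 1(B),
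$$
T_i\le\frac{m_i}{\varepsilon_i^2}\le\frac{c_1\omega_i^2}{\alpha\varepsilon_i^2}.
$$
A small $c$ therefore also ensures $\beta T_i\le1$, and Lemma 2 applies. All signals have finite second moments, by (7) and Lipschitz continuity.

The held value obeys $g_{i,k+1}=(1-\varepsilon_i)g_{i,k}+\varepsilon_iv_{i,k}$. Hence (10) gives (21) with
$$
\Phi_i(z)=\frac{\sqrt{3\beta\kappa_i/2}}{z-1+\varepsilon_i},\qquad b_i=\frac{2\eta_i\varepsilon_i\sigma_i^2}{p_i}.
$$

Let $|z|=R^{-1/2}$. Then $|z|\ge1-\beta/2\ge\max\{1-\alpha/2,\,1-\varepsilon_i/2\}$. The pole of $\Phi_i$ lies inside this circle, and
$$
|z-1+\varepsilon_i|^2=(|z|-1+\varepsilon_i)^2+4|z|(1-\varepsilon_i)\sin^2\frac\theta2\ge\frac{(\varepsilon_i+|\theta|)^2}{8}.
$$
As $\varepsilon_i\le\omega_i$, it follows that
$$
|\Phi_i(z)|^2\le\frac{12\beta\kappa_i\,\omega_i^2}{\varepsilon_i^2(\omega_i+|\theta|)^2}\le\frac{768\,c\,\alpha\kappa_i}{(\omega_i+|\theta|)^2}.
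$$
If $768c<c_2$, then (9) implies (20). Lemma 3 completes the proof. ∎

### B.6. Proof of Corollary 1

Multiplying $\mathsf A$ and $\mathsf B$ by $\vartheta$ preserves the equilibria. It replaces $(\alpha,\omega_i)$ by $(\vartheta\alpha,\vartheta\omega_i)$ in (i) and (ii). We may therefore assume that $\vartheta=1$, so that $\nu_i\ge\omega_i$ for all $i$.

We show that, for small $\tau$, the Euler plant satisfies PD1 and PD2 with $\rho=1-\tau\alpha$ and cutoffs $\tau\omega_i$. Theorem 2 then gives $\beta=c\tau\alpha$, which proves the claim.

The quadratic instances form a compact set. Their eigenvalues $s$ thus lie in a compact subset of $\{\operatorname{Re}s<-\alpha\}$. For small $\tau$, they all satisfy $|1+\tau s|<1-\tau\alpha$. This is PD1.

Put $\theta=\tau\varpi$ and $s=(\rho e^{\mathrm j\theta}-1)/\tau$. In terms of the flow, PD2 reads
$$
|\varpi|\,\|\Omega_JG_J^H(s)\Omega_J\|<\tfrac14,\qquad J=\{i:|\varpi|\ge\omega_i\}. \tag{25}
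$$
Suppose (25) fails along a sequence $\tau\to0$. Pass to a subsequence on which $J$ is constant, $H$ converges, and $\varpi$ converges in the extended real line.

If the limit $\varpi_0$ is finite, then $s\to-\alpha+\mathrm j\varpi_0$ and $J\subseteq J_0=\{i:|\varpi_0|\ge\omega_i\}$. By (ii), the scaled transfer matrix on $J_0$ has norm at most $1/(8|\varpi_0|)$. The loops in $J_0\setminus J$ have scaled gains $\|H_i\|\omega_i/\ell_i\le|\varpi_0|$. By a Neumann series, closing them raises the norm to at most $1/(7|\varpi_0|)$. This contradicts the failure of (25).

If $|\varpi|\to\infty$, then $J$ contains every loop and $|s|\ge(2/\pi)\sqrt\rho\,|\varpi|$. Also $G(s)=-\mathsf{CB}/s+O(s^{-2})$, and (ii) gives $\|\Omega_J\mathsf{CB}\Omega_J\|\le1/8$. The left side of (25) then has upper limit at most $\pi/16<1/4$, which is again a contradiction. ∎

### B.7. Proof of Proposition 1

**(A)** We use the lower bound of Drori and Taylor (2022). On $\mu$-strongly convex, $L$-smooth functions, no deterministic method with one gradient per iteration has a dimension-free bound $\|x_k-x^\star\|\le C\varrho^k\|x_0-x^\star\|$ with $\varrho<1-\sqrt{\mu/L}$.

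On quadratics, Polyak's heavy-ball method has spectral radius
$$
\rho_0=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
$$
It therefore satisfies PD1 for every $\rho\in(\rho_0,1)$. Moreover, $1-\sqrt{\mu/L}=2\rho_0/(1+\rho_0)$. Choosing $L/\mu$ so that $\rho_0\uparrow\rho$ proves the claim.

**(B)** Take $\ell=2L$. The flow has $G(s)=(s+\sqrt\mu)^{-2}$, and all its closed-loop eigenvalues have real part $-\sqrt\mu$. For $|\varpi|\ge\omega=4\sqrt L$,
$$
\frac\ell\omega|G(-\alpha+\mathrm j\varpi)|\le\frac{2L}{\omega\varpi^2}\le\frac1{8|\varpi|}.
$$
Hence the hypotheses of Corollary 1 hold.

Let $\mathcal Q=(1+B)\Delta$ with probability $1/(1+B)$, and $\mathcal Q=0$ otherwise. This noise satisfies PS1. The number $N_t$ of gradients received by time $t$ has mean $\nu t$.

For Nesterov's quadratic on $\ell^2$ (Nesterov, 2004, Theorem 2.1.13), every point generated from zero in the span of $N_t$ successive gradients satisfies $\|x-x^\star\|^2\ge\rho_0^{2N_t}\|x^\star\|^2$. Jensen's inequality gives $\mathbb E\rho_0^{2N_t}\ge\rho_0^{2\nu t}$. Finally, for $L\ge4\mu$,
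$$
\log(1/\rho_0)\le4\sqrt{\mu/L}=32\alpha/\omega. \qquad∎
$$

## C. Proof for the Case Study

We prove Corollary 3. Write (12) as
$$
\dot{\mathbf x}=-\mu\mathbf x-u_\ell-Uu_g,\qquad \dot{\boldsymbol\zeta}=a(u_g-\boldsymbol\zeta),\qquad y_\ell=\mathbf x,\qquad y_g=U^T\mathbf x+\boldsymbol\zeta/a .
$$
There are $N$ LCFLs with design gain $3L$, and one GCFL $u_g=ay_g$ with design gain $a$. Note that $3\mu\le a\le3L$. At equilibrium, $U^T\mathbf x=0$ and $\nabla f(\mathbf x)=-U\boldsymbol\zeta$, so $\mathbf x$ solves (1).

The agents store the GCFL signals after multiplication by $U$. A sample of this loop then needs one multiplication by the Laplacian, and all other operations are local.

**The rate on quadratics.** For $u=(u_\ell,u_g)$,
$$
\operatorname{Re}u^*\tilde G(s)u=\operatorname{Re}\frac1{s+\mu}\,\|u_\ell+Uu_g\|^2+\frac{\|u_\ell\|^2}{3L}+\frac1a\operatorname{Re}\frac s{s+a}\,\|u_g\|^2. \tag{26}
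$$
We claim that (26) is positive when $\operatorname{Re}s\ge-\mu/2$ and $u\ne0$. This is immediate if $u_g=0$ or $\operatorname{Re}\frac s{s+a}>0$.

In the remaining case, $\operatorname{Re}s\le0$ and $|s|^2\le\mu a/2$. Consequently,
$$
\operatorname{Re}\frac1{s+\mu}\ge\frac1{\mu+a},\qquad \operatorname{Re}\frac s{s+a}\ge-\frac\mu a .
$$
The first two terms of (26) therefore sum to at least
$$
\frac{\|Uu_g\|^2}{3L+\mu+a}\ge\frac{\|u_g\|^2}{7\chi L}.
$$
The last term is at least $-\|u_g\|^2/(9\chi L)$. This proves the claim.

The open-loop eigenvalues are $-\mu$ and $-a$. A closed-loop eigenvalue with $\operatorname{Re}s\ge-\mu/2$ would thus give $u\ne0$ with $y=-G(s)u$ and $u_i=H_iy_i$. Then
$$
\operatorname{Re}u^*\tilde G(s)u=\sum_i\big(\|u_i\|^2/\ell_i-\langle u_i,y_i\rangle\big)\le0,
$$
which contradicts the claim. Condition (i) of Corollary 1 therefore holds with $\alpha=\mu/2$.

**The cutoffs.** Take $\omega_g=24a$ and $\omega_\ell=72L$, so that $\Omega_J^2=I/24$. Let $s=-\mu/2+\mathrm j\varpi$. If $J$ consists of the GCFL alone, then
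$$
G_J^H=U^T\big((s+\mu)I+H\big)^{-1}U-\frac I{s+a},
$$
which has norm at most $2/|\varpi|$. If $J$ contains all loops, then $\|G\|\le3/|\varpi|$. Since $\omega_g\le\omega_\ell$, there are no other cases, and condition (ii) holds.

Apply Corollary 1 with $\nu_i=\omega_i$. As $\epsilon\to0$, the error reaches $\epsilon$ by time $O(\mu^{-1}\log(1/\epsilon))$. Multiplying this time by the sampling rates $(1+B_\ell)\omega_\ell$ and $(1+B_g)\omega_g$ gives the stated counts. ∎
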